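# Covariance-Adaptive Minimax Regret for Nested Stochastic Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic combinatorial semi-bandits whose actions are nested selections: the player picks some categories, some subcategories in each of them, and so on down to the items. We determine the gap-free minimax regret, up to logarithmic factors, for every variance profile and every tree of bounded depth in which a node selects between two and half of its children. The regret is $\sqrt{CT}$, where $C$ comes from an explicit recursion on three numbers per node. A polynomial-time algorithm attains this rate without knowing the covariance, and independent rewards are least favourable. With $d$ items and actions of size $m$, a two-level example has regret $m^{1/4}\sqrt{dT}$, strictly between the usual rates $\sqrt{dT}$ and $\sqrt{mdT}$. On deeper trees, the gain over $\sqrt{mdT}$ approaches $d^{1/6}$.

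**Keywords.** Bandits; Stochastic Combinatorial Semi-Bandit; Covariance; Minimax Regret; Value Estimation

## 1 Introduction

In a combinatorial semi-bandit, a player repeatedly selects at most $m$ of $d$ items and observes the reward of each selected item. Optimism guarantees regret $\tilde O(\sqrt{mdT})$ under any dependence between items (Kveton et al., 2015). A line of work seeks better bounds that reflect the covariance and the action set (Combes et al., 2015; Degenne and Perchet, 2016; Perrault et al., 2020). Zhou et al. (2024a,b) state the gap-free bound

$$\tilde O\Big(\sqrt{T\textstyle\sum_i\max_{a\ni i}\sum_{j\in a}(\Sigma_{ij})_+}\Big),$$

which is $\tilde O(\sqrt{dT})$ for independent items.

That bound is asymptotic in $T$. Its exploration parameter contains a term of order $d\log\log T$, which $\log T$ dominates only at exponential horizons. At polynomial horizons, choosing $m$ of $d$ independent items already costs $\sqrt{mdT}$ (Lattimore et al., 2018). So these works leave open the true gap-free rate of a given action set. We find it for nested action sets, where in general it is neither of these two rates.

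**Problem formulation.** The items are partitioned into *bundles*, which form the leaves of a known tree of depth $H\ge1$. A bundle may be a single item. Each internal node $v$ has $b_v\ge2$ children and a *quota* $s_v\in[b_v]$. The only action of a leaf is its bundle. An action of $v$ consists of exactly $s_v$ children and one action of each. We write $\mathcal A\subseteq\{0,1\}^d$ for the actions of the root and $m$ for their largest size.

> **Framework 1** Nested Semi-Bandit
>
> For $t=1,\dots,T$:
> - The player selects an action $A_t$ of the root.
> - A reward vector $Y_t$ is drawn.
> - The player earns $\langle A_t,Y_t\rangle$ and sees the coordinates of $Y_t$ in $A_t$.

The *value* $V_v$ is the largest mean reward of an action of $v$. Thus $V_v=\mathrm{top}_{s_v}(V_j: j\text{ child of }v)$, where $\mathrm{top}_s$ sums the $s$ largest entries. The regret is $R_T=\sum_{t\le T}(V_{\rm root}-\langle A_t,\mu\rangle)$.

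**Assumptions.** The $Y_t$ are i.i.d. in $[-1,1]^d$, with unknown mean $\mu$ and covariance $\Sigma$. The dependence between items is arbitrary. Bundle $i$ has $B_i$ items, and its total reward has variance $\sigma_i^2=\sum_{k,l\in i}\Sigma_{kl}$, negative terms included.

**Contributions.** Attach three numbers to every node. At a leaf, $N_i=K_i=C_i=\sigma_i^2$. At an internal node $v$, let $\bar r=\min(r,s_v)$, and let $N_{(r)},K_{(r)},C_{(r)}$ be the $r$-th largest values among the children, each list being sorted separately. With maxima over $r\in[b_v]$, set

$$
\begin{aligned}
N_v&=\max_r\ \max(r,\bar r^{2})\,N_{(r)},\\
C_v&=\max_r\ \max\big(\bar r^{2}C_{(r)},\ r\bar r\,K_{(r)}\big),\\
K_v&=\max\Big(\sqrt{N_vC_v},\ \max_r\ r\sqrt{\bar r}\,K_{(r)}\Big).
\end{aligned}\tag{1}
$$

The recursion is monotone and homogeneous, and it preserves $N\le K\le C$. Write $C(\sigma)=C_{\rm root}$. Our main result, Theorems 5 and 6, is that

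$$\text{minimax regret}=\tilde\Theta\big(\sqrt{C(\sigma)\,T}\big).$$

This holds for bounded depth, quotas $2\le s_v\le b_v/2$, and all horizons beyond a polynomial threshold. The hidden factors are polylogarithmic in $d$ and $T$.

The three numbers have an operational meaning. Playing node $v$ for $t$ rounds costs regret $\sqrt{C_vt}$. Measuring $V_v$ to accuracy $\varepsilon$ takes $N_v/\varepsilon^2$ rounds and costs regret $K_v/\varepsilon$. When $K_v\ll C_v$, a category can be discarded long before the player knows how to play it well.

## 2 MLV

Our algorithm, `MLV` (Multi-Level Valuation), is built from the leaves up. In this section $c$ denotes universal constants, $\Lambda=\log(dT)$, and $x\lesssim y$ means $x\le(c\Lambda)^cy$.

A *routine* of node $v$ chooses actions of $v$ in the rounds granted by its parent, which may pause it. Its regret is measured against $V_v$ over these rounds. For known numbers $N\le K\le C$, we say that $v$ is *$(N,K,C)$-equipped* if it has:

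- an initial interval of length at most $\sqrt N$ containing $V_v$;
- for each $t\ge1$, a routine `Play`$(t)$ that lasts $\lceil t\rceil$ rounds and has regret at most $\sqrt{Ct}$;
- for each $\varepsilon>0$, a routine `Value`$(\varepsilon)$ that lasts at most $N/\varepsilon^2$ rounds, has regret at most $K/\varepsilon$, and returns an interval of length at most $\varepsilon$ containing $V_v$.

All these guarantees will hold on one event of probability at least $1-2/T$.

### 2.1 Estimators for mean and variance

A warm-up observes every bundle $n_0$ times, where $2\le n_0\le T$. Let $\hat\sigma_i$ be the sample standard deviation of bundle $i$, and set

$$\rho_i=c\sqrt\Lambda\big(\hat\sigma_i+B_i\sqrt{\Lambda/n_0}\big),\qquad \tilde\sigma_i^2=\max(\sigma_i^2,B_i^2/n_0).$$

**Proposition 1.** *With probability at least $1-1/T$, every leaf is $(4\rho_i^2,4\rho_i^2,4\rho_i^2)$-equipped and $\rho_i^2\lesssim\tilde\sigma_i^2$.*

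*Proof.* The successive observations of a bundle are i.i.d. By Maurer and Pontil (2009, Theorem 10), $|\hat\sigma_i-\sigma_i|\le2B_i\sqrt{2\log(2/\delta)/(n_0-1)}$ with probability $1-\delta$. Together with Bernstein's inequality and a union bound, this places the average of the first $n$ observations within $\rho_i/\sqrt n$ of $V_i$, for all $n_0\le n\le T$. `Value`$(\varepsilon)$ takes $\lfloor4\rho_i^2/\varepsilon^2\rfloor$ further observations. A leaf has one action, so it incurs no regret. ∎

Nothing else about the reward distribution is used below.

### 2.2 Exploring the children

Fix a node with quota $s$, value $V$ and $b$ equipped children. Let $(N,K,C)$ be obtained from their triples by (1). Since $\sqrt{C_{(r)}}\le\sqrt C/r$ for $r\le s$, and likewise for $N$,

$$\mathrm{top}_s(\sqrt{C_j})\lesssim\sqrt C,\qquad \mathrm{top}_s(\sqrt{N_j})\lesssim\sqrt N.\tag{2}$$

A routine keeps an interval $[L_j,U_j]\subseteq[-d,d]$ containing each $V_j$, and intersects it with every new interval received.

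Rank the children by decreasing $N_j$ and by decreasing $K_j$, and let $r_j$ be the smaller of the two ranks. For each power of two $r\le b$, let $G_r=\{j:r\le r_j<2r\}$. Then $|G_r|\le2r$, and $N_j\le N_{(r)}$, $K_j\le K_{(r)}$ on $G_r$.

**Jobs.** A *job* $(j,\eta,\lambda)$ repeats the following step while $U_j-L_j>\eta$ and $U_j>\lambda$: call `Value`$(\eta')$ at child $j$, where $\eta'$ is the largest number $2^p\eta$ strictly below $U_j-L_j$.

Each $\eta'\ge\eta$ is used at most once, so the job lasts at most $2N_j/\eta^2$ rounds. During a call, $V_j\ge\lambda-2\eta'$. Hence the job's total shortfall, relative to earning $\max(V_j,\lambda)$ per round, is at most

$$\textstyle\sum_{\eta'}(K_j+2N_j)/\eta'\le6K_j/\eta.\tag{3}$$

**Sweeps.** A *sweep* first fixes the $s$ children with the largest $L_j$, called *incumbents*. Their lower bounds $\lambda_1\le\dots\le\lambda_s$ are frozen for the sweep. The *deficit* is $D=V-\sum_k\lambda_k$.

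The sweep is a sequence of batches. A *batch of type $(k,r)$*, where $k\le s$ and $r\le b$ are powers of two, is a list of jobs with threshold $\lambda_k$ on distinct children in $G_r$. They are run $\kappa=\min(k,r)\le\bar r$ at a time. The remaining slots go to the highest-ranked incumbents not running a job. These follow `Play`$(n)$, where $n\ge1$ is a bound on the length of the sweep.

**Proposition 2.** *A sweep has regret $\lesssim nD+\sqrt{Cn}+\sum_{\rm jobs}K_j/\eta$.*

*Proof.* At most $k$ jobs run at once, so every incumbent left out is among the $k$ lowest, and its frozen bound is at most $\lambda_k$. The number left out equals the number of non-incumbents running a job. Credit each job with $\max(V_j,\lambda_k)$ and each other selected child with $V_j$. The credits of a round sum to at least $V-D$. The shortfall from the credits is bounded by (3) for jobs and by (2) for incumbents. ∎

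**Bands.** Put $\lambda_k=\infty$ for $k>s$. For each power of two $k\le s$, define

$$\phi_k(z)=(\min(z,\lambda_{2k})-\lambda_k)_+,\qquad k'=\min(2k-1,s).$$

Let $R_k$ consist of all children except the $s-k'$ highest-ranked incumbents. Let $z$ be any vector that is at least the frozen bound at each incumbent. Its $s$ largest entries are at least $\lambda_1$, and the bands $[\lambda_k,\lambda_{2k})$ tile $[\lambda_1,\infty)$. Each $\phi_k$ is nondecreasing, and $\phi_k(z_j)$ is maximal for $j\notin R_k$. Therefore

$$\mathrm{top}_s(z)=z_0+\sum_k\mathrm{top}_{k'}\big(\phi_k(z_j):j\in R_k\big),\tag{4}$$

where $z_0=s\lambda_1+\sum_{k:\,2k\le s}(s-k')(\lambda_{2k}-\lambda_k)$ is known. Moreover, after a job $(j,\eta,\lambda_k)$,

$$0\le\phi_k(V_j)-\phi_k(L_j)\le\eta.\tag{5}$$

A *selection sweep* at accuracy $\varepsilon$ runs, for every type $(k,r)$, the jobs $(j,\varepsilon/\kappa,\lambda_k)$ for all $j\in G_r$. The routine `Learn`$(t)$ runs selection sweeps at accuracies $2^{-p}\sqrt C$ for $p=0,1,\dots$, up to the first $p$ with $4^p\ge t$. It then lets the new incumbents follow `Play`$(t)$.

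**Proposition 3.** *For $t\ge1$, `Learn`$(t)$ lasts at least $t$ rounds and $\lesssim t$ rounds. Its regret is $\lesssim\sqrt{Ct}$, and its final deficit is $\lesssim\sqrt{C/t}$.*

*Proof.* At accuracy $\varepsilon$, a batch lasts at most

$$(2r/\kappa+1)\cdot2N_{(r)}\kappa^2/\varepsilon^2\le6r\kappa N_{(r)}/\varepsilon^2\le6C/\varepsilon^2$$

rounds. Its jobs satisfy $\sum K_j/\eta\le2r\kappa K_{(r)}/\varepsilon\le2C/\varepsilon$.

Any set of $k'$ children meets $G_r$ in at most $2\kappa$ elements. So (4) and (5) show that the deficit after the sweep is $\lesssim\varepsilon$. The initial deficit is $\lesssim\sqrt C$ by (2).

Sweep $p$ thus lasts $\lesssim4^p$ rounds and, by Proposition 2, has regret $\lesssim2^p\sqrt C$. Sum over $p$ and apply Proposition 2 to the final phase. ∎

### 2.3 Confidence bounds for the value

After $t$ rounds, `Learn` has located a good action only to accuracy $\sqrt{C/t}$. We now measure $V$ to the finer accuracy $\sqrt{N/t}$. We refine shrinking random samples of children, in the manner of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015).

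A *valuation sweep* at accuracy $\varepsilon$ treats each type $(k,r)$ as follows. Let $\ell_*$ be the least integer with $4^{\ell_*}\ge\kappa$, and let $J_0=G_r\cap R_k$. For $\ell=0,\dots,\ell_*$:

1. Run the batch of jobs $(j,\eta_\ell,\lambda_k)$, $j\in J_\ell$, with $\eta_\ell=\varepsilon2^{-\ell_*-\ell}$.
2. Record $z_{j,\ell}=\phi_k(L_j)$ for $j\in J_\ell$.
3. Then form $J_{\ell+1}$ by keeping each member of $J_\ell$ independently with probability $1/4$.

With $z_{j,-1}=0$, define

$$\hat S_j(u)=\sum_{\ell\le\ell_*:\,j\in J_\ell}4^\ell\big[(z_{j,\ell}-u)_+-(z_{j,\ell-1}-u)_+\big],\qquad 
\hat F_k=\min_{0\le u\le2d}\Big[k'u+\sum_{j\in R_k}\hat S_j(u)\Big].$$

The estimate is $\hat V=z_0+\sum_k\hat F_k$.

**Proposition 4.** *For $\varepsilon\le\sqrt N$, run `Learn`$(N/\varepsilon^2)$ and then a valuation sweep. This takes $\lesssim N/\varepsilon^2$ rounds, has regret $\lesssim K/\varepsilon$, and gives $|\hat V-V|\lesssim\varepsilon$. Over all nodes and calls, the additional failure probability is at most $1/T$.*

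*Proof.* Each valuation sweep follows at least $N/\varepsilon^2\ge1$ rounds at its node. So there are at most $dT$ such sweeps, and each has $\varepsilon\ge\sqrt{N/T}\ge1/T$. All union bounds below therefore involve $\mathrm{poly}(dT)$ events.

*Time and regret.* Since $r4^{-\ell}\ge1/4$, a Chernoff bound gives $|J_\ell|\lesssim r4^{-\ell}$. Also $\eta_\ell^{-2}\le4^{\ell+1}\kappa/\varepsilon^2$. Each batch therefore lasts $\lesssim(r+\kappa^2)N_{(r)}/\varepsilon^2\lesssim N/\varepsilon^2$ rounds, and its jobs satisfy

$$\textstyle\sum K_j/\eta_\ell\lesssim r\sqrt\kappa\,K_{(r)}/\varepsilon\le K/\varepsilon.$$

By Propositions 2 and 3, the rest of the regret is $\lesssim\sqrt{CN}/\varepsilon\le K/\varepsilon$.

*Accuracy.* Fix $k$ and let $z_j=\phi_k(V_j)$. Let $S^*\subseteq R_k$ index the $k'$ largest $z_j$, with sum $F_k$ and minimum $u^*$. Put

$$\mathrm{Err}(u)=\sum_{j\in S^*}\big(\hat S_j(u)-(z_j-u)_+\big).$$

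Every $\hat S_j$ is nonnegative and vanishes for $u\ge z_j$. The expression minimized in $\hat F_k$ is thus at least $F_k+\mathrm{Err}(u)$, with equality at $u^*$. Hence $|\hat F_k-F_k|\le\sup_u|\mathrm{Err}(u)|$.

Fix $u$ and a class $G_r$. Let $w_{j,\ell}=4^\ell\mathbb 1\{j\in J_\ell\}$. Let $e_{j,\ell}=(z_j-u)_+-(z_{j,\ell}-u)_+$ for $j\in J_\ell$, and $e_{j,\ell}=0$ otherwise. By (5), $e_{j,\ell}\in[0,\eta_\ell]$. Summation by parts gives

$$\hat S_j(u)-(z_j-u)_+=\sum_{\ell<\ell_*}(w_{j,\ell+1}-w_{j,\ell})e_{j,\ell}-w_{j,\ell_*}e_{j,\ell_*}.$$

Sum this over $j\in S^*\cap G_r$. This set has at most $2\kappa$ elements, so a Chernoff bound gives $|J_\ell\cap S^*|\lesssim\kappa4^{-\ell}$. The last terms then total $\lesssim\kappa\eta_{\ell_*}\le\varepsilon$.

Given everything observed before $J_{\ell+1}$ is drawn, the terms of level $\ell$ are independent and centred, with range at most $4^{\ell+1}\eta_\ell$. By Hoeffding's inequality, their sum has absolute value $\lesssim4^\ell\eta_\ell\sqrt{\kappa4^{-\ell}}\le\varepsilon$.

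Finally, $\mathrm{Err}$ is $5d^2$-Lipschitz, so a grid of polynomial size makes the bound uniform in $u$. Conclude with (4). ∎

The cancellation in this proof comes from the player's own coins. This is why correlations between bundles do no harm.

### 2.4 Algorithm and regret upper bound

> **Algorithm 2** `MLV`
>
> **Input** the tree, $T$, $n_0$
> 1. Observe every bundle $n_0$ times and equip the leaves (Section 2.1).
> 2. Equip each internal node, from the bottom up:
>    - its initial interval is $[\mathrm{top}_s(L_j),\mathrm{top}_s(U_j)]$;
>    - `Play`$(t)$ is the first $\lceil t\rceil$ rounds of `Learn`$(t)$;
>    - `Value`$(\varepsilon)$ returns the initial interval if it is short enough. Otherwise it runs Proposition 4 at accuracy $\varepsilon/(c\Lambda)^c$ and returns $\hat V\pm\varepsilon/2$.
> 3. Follow `Play`$(T)$ at the root.

The running time is polynomial in $d$ and $T$. In particular, each $\hat F_k$ minimizes an explicit piecewise linear function of one variable.

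**Theorem 5.** *For every tree, all quotas, every reward distribution and $2\le n_0\le T$, `MLV` satisfies*

$$\mathbb E[R_T]\le(c\log(dT))^{cH}\sqrt{C(\tilde\sigma)\,T}+c\,mdn_0.$$

*Proof.* By (2) and Propositions 3 and 4, a node with equipped children is equipped with $(c\Lambda)^c$ times the triple given by (1). Start from Proposition 1, and use the monotonicity and homogeneity of (1). The warm-up costs at most $2mdn_0$, and the failure event contributes at most $4m$. ∎

## 3 Regret lower bound

Let $0<\sigma_i\le B_i$ and $\sigma_{\min}=\min(1,\min_i\sigma_i)$.

**Theorem 6.** *Assume that $s_v\le b_v/2$ at every internal node, and that $s_v\ge2$ except possibly at the root. There is a constant $c_H$, depending only on $H$, with the following property. For every $T\ge(d/\sigma_{\min})^{c_H}$ and every policy, some distribution with independent bundles and bundle variances at most $\sigma_i^2$ gives*

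$$\mathbb E[R_T]\ge(c_H\log d)^{-c_H}\sqrt{C(\sigma)\,T}.$$

For such $T$, the choice $n_0=\lceil T^{1/3}\rceil$ in Theorem 5 matches this bound up to logarithmic factors.

### 3.1 Restricted games and tools

Leaf $i$ pays $\sigma_i/2$ times an independent random sign, with mean reward $\theta_i$. Until Section 3.4, we may add a known constant to all actions of a node, and we may declare children mandatory or forbidden.

Choose at most $b-s$ *live* children and a *capacity* $\kappa\le s$. Take $s$ other children with all means zero, make $s-\kappa$ of them mandatory, and forbid all remaining children. The player now selects at most $\kappa$ live children. If at most $\kappa$ live children have positive value, then $V=\sum_j(V_j)_+$, and the regret of a round is the sum of the nonnegative terms

$$(V_j)_+-(\text{mean reward collected from live child }j).\tag{6}$$

The capacity is $s$ unless stated otherwise.

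**Conventions.** Fix an integer $n\ge2$. In this section $x\lesssim y$ means $x\le n^cy$, and $\delta$ denotes any quantity at most $(dn)^c2^{-n}$. The exponents $c$ may grow with the height of the node, but they depend only on $H$.

Every construction has a *scale* $\varepsilon\le\sigma_{\min}(dn)^{-c}$. Its means and added constants are $\varepsilon$ times quantities that are bounded by $(dn)^c$ and whose laws do not depend on $\varepsilon$.

A policy stops after a bounded random number $\tau$ of rounds. We write $\mathrm{Reg}$ for its regret, $\mathrm{Loss}$ for minus the sum of its mean rewards, and $\tau_j$ for the number of rounds in which it selects child $j$.

If children are independent under a prior, a policy induces a policy for each child by simulating the others. The probability of a transcript is then the product of a policy factor and one factor per child.

For transcript laws, let $h^2(P,Q)=\sum(\sqrt p-\sqrt q)^2$. This is jointly convex and at most $\min(2\,\mathrm{TV},\mathrm{KL})$. Since $q\le2p+2(\sqrt q-\sqrt p)^2$,

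$$\mathbb E_QX\le2\mathbb E_PX+2h^2(P,Q)\qquad(0\le X\le1).\tag{7}$$

Let $h_t$ refer to the transcript cut after $t$ rounds, together with the decision whether to continue. Applying (7) to $\mathbb 1\{\tau>t\}$ gives

$$h^2(P,Q)\le3h_t^2+3P(\tau>t).\tag{8}$$

The next lemma is due to Jayram (2009); see also Braverman et al. (2016).

**Lemma 7.** *Give each independent child two priors. Let $Q_S$ be the transcript law when exactly the children in $S$ use their second prior. Then $h^2(Q_\emptyset,Q_S)\le4\sum_{j\in S}h^2(Q_\emptyset,Q_{\{j\}})$.*

*Proof.* For disjoint $S,S'$, the product form gives $h(Q_S,Q_{S'})=h(Q_\emptyset,Q_{S\cup S'})$. For $p$ disjoint sets, Euclidean geometry gives $\sum_{i<j}h^2(Q_{S_i},Q_{S_j})\le p\sum_ih^2(Q_\emptyset,Q_{S_i})$. Merging the sets along a random perfect matching therefore multiplies the last sum by at most $p/(p-1)$ on average. Start from singletons, padded with empty sets to a power of two, and use $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. ∎

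We also use moment matching (Lepski et al., 1999; Cai and Low, 2011). Let $X=\mathrm{Bin}(2n,1/2)-n$, so that $\mathbb P(X=0\mid X\text{ even})\ge n^{-1/2}$.

**Lemma 8.** *Let $\rho$ be an affine function of $X^2$ with $|\rho|\le M$. Let $f$ be a polynomial bounded by $e^3$ on the complex disc of radius $2M$. Then the conditional means of $f(\rho)$ given the two parities of $X$ differ by at most $4e^32^{-n}$.*

*Proof.* We have $\mathbb E[(-1)^XX^k]=0$ for $k<2n$, so the terms of $f$ of degree below $n$ cancel. By Cauchy's estimate, the term of degree $k$ is at most $e^32^{-k}$ in absolute value. ∎

### 3.2 Four forms of hardness

A *pair* at scale $\varepsilon$ is a restricted game with two priors: a *null* $P_0$, under which $V\le-\varepsilon$, and a *needle* $P_1$, under which $V=\varepsilon$ exactly. Under the null, $\mathrm{Loss}\ge\mathrm{Reg}+\varepsilon\tau$. We consider four properties of a node $v$, each required at every admissible scale.

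**(N)** Some pair satisfies $h^2(P_0,P_1)\lesssim\varepsilon^2\,\mathbb E_0\tau/N_v+\delta$ for all policies.

**(K)** Some pair satisfies $h^2(P_0,P_1)\lesssim\varepsilon\,\mathbb E_0\mathrm{Loss}/K_v+\delta$ for all policies.

**(C)** Some restricted game has a prior under which $V$ is constant and $\mathbb E\tau\lesssim\mathbb E\,\mathrm{Reg}/\varepsilon+\delta t$ for all policies with $\tau\le t:=C_v/\varepsilon^2$.

**(B)** Some restricted game splits into *blocks* $\beta$ on disjoint sets of leaves. Each action either plays one block, or has mean zero and gives no information. Each block has two priors and a horizon $t_\beta\propto\varepsilon^{-2}$ such that:

- under the first prior, its value is at most $0$;
- under the second, its value is $\varepsilon$ with probability $\gtrsim1$, and otherwise at most $0$;
- within $t_\beta$ rounds, the two transcript laws are at total variation distance at most $\delta$;
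- $\sum_\beta t_\beta\gtrsim N_v/\varepsilon^2$.

Property (B) hides a value well enough for many children to be hidden at once.

**Lemma 9.** *If $v$ has (B), there are two priors under which $V_+\in\{0,\varepsilon\}$ and the probabilities of $V=\varepsilon$ differ by $\gtrsim1$. Their transcript laws are within total variation $\delta$ up to some horizon $\gtrsim N_v/\varepsilon^2$.*

*Proof.* Let $t=\sum t_\beta$ and $q_\beta=t_\beta/t$. Let $1/A$ be a lower bound on the probabilities in (B), with $A\lesssim1$, and put $M=An^3$. If some $q_\beta>1/(4M)$, use the two priors of that block and the first prior elsewhere.

Otherwise, for an intensity $\rho\in[0,2M]$, *mark* each block independently with probability $\rho q_\beta$. Marked blocks use their second prior. Take $\rho=AnX^2$, conditioned on the parity of $X$. Then $\mathbb P(V=\varepsilon)$ is at least $1-e^{-n}$ for odd $X$, and at most $1-n^{-1/2}$ for even $X$.

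Consider a policy that lasts at most $t/(2M)$ rounds. Modify each marked block so that its first $\lfloor t_\beta\rfloor$ answers follow the predictive law of the first prior, and later answers follow that of the second. Changing the blocks one at a time shows that this costs $\delta$ in total variation.

The probability of a transcript now depends on $\rho$ only through the factors $(1-\rho q_\beta)p^0_\beta+\rho q_\beta p^1_\beta$ of the blocks played more than $t_\beta$ times. Here $p_\beta^0,p_\beta^1$ are the likelihoods of the block's answers. These blocks satisfy $\sum q_\beta\le1/(2M)$.

For complex $|\rho|\le2M$, the modulus of such a factor is at most its value at $\rho=2M$ multiplied by $(1+2Mq_\beta)/(1-2Mq_\beta)\le e^{6Mq_\beta}$. The probability of any event is thus a polynomial in $\rho$ bounded by $e^3$ on that disc. Lemma 8 applies. ∎

### 3.3 The induction

**Proposition 10.** *Every node other than the root has (B), (N) and (K). Every internal node $v$ has (C), unless $C_v\lesssim N_j$ for some child $j$.*

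In particular, a leaf or internal node without (C) satisfies $C_v\lesssim N_v$.

*Proof.* **Leaves.** The means $\theta=\pm\varepsilon$ give (N) and (K), by the chain rule for KL.

For (B), use one block with $\theta=\varepsilon(1-X^2)$, where $X$ is odd under the first prior and even under the second. The sign has mean $u=2\theta/\sigma$, and $|u|\le M:=2n^2\varepsilon/\sigma$. For complex $u$, we have $(|1+u|+|1-u|)/2\le\sqrt{1+|u|^2}$. So with $t_\beta=1/(4M^2)$, the probability of any event is a polynomial in $u$ to which Lemma 8 applies.

**Witnesses.** Now let $v$ be internal. A maximum in (1) attained at index $r$ is witnessed by $r$ children. Keeping any $\max(1,\lfloor r/4\rfloor)$ of them loses only a constant factor. These are the live children, and from now on $r$ denotes their number. Whenever two priors have values at most $v_0$ and exactly $v_0+2\varepsilon$, we obtain a pair by subtracting $v_0+\varepsilon$ from the node.

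**Step 1: (B) and (N).** The live children have $N_j\ge x$, where $N_v\lesssim\max(r,\bar r^2)x$. Let $c_0$ be large compared with the exponents obtained for the children.

*Case 1: $\bar r^2\le r$ or $\bar r\le n^{c_0}$.* Here $N_v\lesssim rx$. For (B), use capacity one and collect the blocks of all live children.

For (N), let $w=\max(1,\lfloor\bar r/2\rfloor)$ and use the children's (N) pairs at scale $\varepsilon'=2\varepsilon/w$. Under $P_0$ all are null. Under $P_1$, a uniformly random set of $w$ are needles. The values are $0$ and $2\varepsilon$. Convexity, Lemma 7 and $\sum_j\tau_j\le\bar r\tau$ give

$$h^2\lesssim\frac wr\cdot\frac{\varepsilon'^2\,\bar r\,\mathbb E_0\tau}{x}+\delta\lesssim\frac{\varepsilon^2\,\mathbb E_0\tau}{rx}+\delta.$$

*Case 2: otherwise.* Let $w=\lfloor\bar r/4\rfloor$. Apply Lemma 9 at a scale $\varepsilon'$ to $w$ live children. Give either all of them their lower prior, or all of them their higher prior. Switching one child at a time shows that the transcript laws are within $\delta$ up to a horizon $t'$ with $x/\varepsilon'^2\lesssim t'\le x/\varepsilon'^2$.

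Let $Z$ count the children of value $\varepsilon'$. Its two means differ by $\gtrsim w$. Since $c_0$ is large, Hoeffding's inequality gives integers $0\le w_0<w_1<w_2$, with $w_1\le w$,

$$w_1-w_0\gtrsim w,\qquad w_2-w_1\le4\sqrt{nw},$$

such that $Z\le w_0$ under the lower prior and $w_1\le Z\le w_2$ under the higher one, except with probability $\delta$. Condition the priors on these events.

For (B), use capacity $w_1$, subtract $w_0\varepsilon'$, and take $\varepsilon'=\varepsilon/(w_1-w_0)$. This gives a single block, of horizon $t'\gtrsim N_v/\varepsilon^2$.

For (N), we keep capacity $s$ and make the needle's value exact in another way. Let $q=\lfloor\sqrt{w/n}/4\rfloor$, and give $w$ further live children their (N) pairs at scale $\varepsilon'/q$. Under $P_0$, use the lower prior and make all further children null. Under $P_1$, use the higher prior and make the first $q(w_2-Z)\le w$ further children needles. The values are at most $w_0\varepsilon'$ and exactly $w_2\varepsilon'$. Take $\varepsilon'=2\varepsilon/(w_2-w_0)$.

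Let $P'$ use the higher prior with all further children null. For $\tau\le t'$, it is within $\delta$ of $P_0$ in total variation. Conditioning on the means of the first $w$ children and applying Lemma 7,

$$h^2(P',P_1)\lesssim w(\varepsilon'/q)^2\,\mathbb E'\tau/x+\delta\lesssim\mathbb E_0\tau/t'+\delta.$$

The triangle inequality and (8) give (N) for all policies.

**Step 2: (C).** Let $t=C_v/\varepsilon^2$. We use two constructions.

*(a) Suppose $r$ children have (C) and $C_j\ge y$, where $C_v\lesssim\bar r^2y$.* Keep $\max(1,\lfloor\bar r/2\rfloor)$ of them. Give child $j$ its prior at scale $\varepsilon_j=\sqrt{C_j/t}$, shifted so that $V_j=\varepsilon_j$.

Each round that omits $j$ costs $\varepsilon_j$. The total $\mathrm{Reg}_j$ of its terms (6) therefore satisfies $\varepsilon_j\mathbb E\tau\lesssim\mathbb E\,\mathrm{Reg}_j+\delta\varepsilon_jt$. Sum over $j$ and use $\sum_j\varepsilon_j\gtrsim\varepsilon$.

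*(b) Suppose $r\ge2$ children have $K_j\ge y$, where $C_v\lesssim r\bar ry$.* Form $w=\max(1,\lfloor\bar r/2\rfloor)$ groups of $p=\lfloor r/w\rfloor\ge2$ children. Use their (K) pairs at scale $\varepsilon'=\sqrt{(p-1)y/t}$, with one independent uniform needle in each group. The value is the constant $w\varepsilon'\gtrsim\varepsilon$.

Fix a group, and let $G$ be the expected total of its terms (6). Let $Q_j$ be the law when its needle is $j$. Let $Q_{jj'}$ be the law when both $j$ and $j'$ are needles. Property (K) for child $j$ gives

$$h^2(Q_{j'},Q_{jj'})\lesssim\varepsilon'\,\mathbb E_{j'}\mathrm{Loss}_j/y+\delta.$$

By the triangle inequality, the average of $h^2(Q_j,Q_{j'})$ over $j\ne j'$ is

$$\lesssim\frac{\varepsilon'G}{(p-1)y}+\delta=\frac{G}{\varepsilon't}+\delta.$$

Let $T_j$ count the rounds in which $j$ is the only selected member of the group. Under $Q_j$, every other round costs at least $\varepsilon'$. So the averages of $\mathbb E_j[\tau-T_j]$ and of $\mathbb E_{j'}T_j$ are both at most $G/\varepsilon'$. By (7),

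$$\mathbb E_jT_j\le2\mathbb E_{j'}T_j+2t\,h^2(Q_j,Q_{j'}).$$

Hence $\mathbb E\tau\lesssim G/\varepsilon'+\delta t$. Averaging over the groups gives (C).

*Choosing the construction.* If the term $r\bar rK_{(r)}$ attains $C_v$ with more than four live children, use (b). Otherwise, since $K_j\le C_j$, the live children have $C_j\ge y$ for some $y$ with $C_v\lesssim\bar r^2y$. If at least half of them have (C), use (a). If not, more than half have $K_j\ge N_j\gtrsim y$. Then (b) applies when $r>4$, and $r\le4$ is the exception in the statement.

**Step 3: (K).** By (8) and $\mathrm{Loss}\ge\varepsilon\tau$, we may assume $\tau\le K_v/\varepsilon^2$.

*Case 1: the live children have $K_j\ge y$, where $K_v\lesssim r\sqrt{\bar r}\,y$.* If $\bar r\le n^{c_0}$, use their (K) pairs at scale $2\varepsilon$, and compare no needle with one uniform needle. Convexity gives $h^2\lesssim\varepsilon\,\mathbb E_0\mathrm{Reg}/(ry)+\delta$, as required.

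Otherwise, use their (K) pairs at a scale $\varepsilon'$. Make each live child a needle independently, with probability

$$p_0=\frac{\bar r}{4r}\qquad\text{or}\qquad p_1=p_0+\frac{6\sqrt{n\bar r}}r\le\frac{\bar r}{2r}.$$

By the product form, the KL divergence between the two transcript laws is the sum over $j$ of the divergences obtained by changing only child $j$'s probability. Let $Q_j^0,Q_j^1$ be the laws given that $j$ is a null or a needle, the others using $p_0$. Bounding KL by $\chi^2$, the $j$-th term is at most

$$\frac{2(p_1-p_0)^2}{p_1}h^2(Q^0_j,Q^1_j)\lesssim\frac1r\Big(\frac{\varepsilon'}y\,\mathbb E_{p_0}\big[\mathrm{Loss}_j\mathbb 1\{j\text{ null}\}\big]+\delta\Big).\tag{9}$$

Bernstein's inequality gives integers $w_0<w_1\le s$ with $w_1-w_0\ge\sqrt{\bar r}$, such that the number of needles is at most $w_0$ under $p_0$ and at least $w_1$ under $p_1$, except with probability $\delta$. Condition on these events. Use capacity $w_1$ and $\varepsilon'=2\varepsilon/(w_1-w_0)$, so that the values are at most $w_0\varepsilon'$ and exactly $w_1\varepsilon'$.

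Since $\tau\le K_v/\varepsilon^2$ and all means are at most $(dn)^c\varepsilon$ in absolute value, the conditioning affects (9) and $h^2$ only by constant factors and by $\delta$. Summing (9) and using (6),

$$h^2\lesssim\frac{\varepsilon\,\mathbb E_0\mathrm{Reg}}{r\sqrt{\bar r}\,y}+\delta.$$

*Case 2: $K_v=\sqrt{N_vC_v}$.* If the maxima defining $N_v$ and $C_v$ are both attained at index one by the same child $j$, then $K_v\le K_j$ and Case 1 applies. Otherwise the two witness sets contain disjoint subsets of the prescribed sizes: choose from the smaller set first. If Step 2 meets its exception, then $K_v\lesssim N_v$, and (N) implies (K).

In the remaining case, put the pair from Step 1 on one subset. Independently, put the prior from Step 2, with horizon $t=N_v/\varepsilon^2$, on the other. Both were built with capacity $s$. Since $s\ge2$, each has at most $s/2$ positive children, so their values and regrets add by (6).

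The second part has constant value, so the combination is a pair. By (8), by (N) for the first part, and by (C) for the second,

$$h^2\lesssim\frac{\mathbb E_0\min(\tau,\lfloor t\rfloor)}t+\delta\lesssim\frac{\mathbb E_0\mathrm{Reg}}{\sqrt{C_vt}}+\delta=\frac{\varepsilon\,\mathbb E_0\mathrm{Reg}}{K_v}+\delta.\qquad∎$$

### 3.4 Proof of Theorem 6

Take $n=\lceil c\log d\rceil$, with $c$ large enough to make all terms involving $\delta$ negligible.

If the root has (C), use it with $t=\tau=T$. The Bayes regret is then $\gtrsim\sqrt{C(\sigma)T}$.

Otherwise some child $j$ has $N_j\gtrsim C(\sigma)$. Make it the only live child, and use its (N) pair at a scale $\varepsilon\gtrsim\sqrt{N_j/T}$ for which $h^2\le1/100$. The two expected regrets are at least $\varepsilon\mathbb E_0\tau_j$ and $\varepsilon\mathbb E_1[T-\tau_j]$. By (7), one of them is at least $\varepsilon T/4$. The equal mixture of the two priors gives the same conclusion as before.

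It remains to realize the restricted game inside the original one.

**Constants.** Adding a constant to a node $v$ is the same as adding $1/s_v$ times that constant to each child. Constants can thus be pushed down to the bundles.

**Restrictions.** Let $\gamma=1/(8H)$. Add $\gamma$ to each mandatory child and $-\gamma$ to each forbidden child. From each node, subtract $\gamma$ times its number of mandatory children. Legal actions are unchanged, and illegal actions lose at least $\gamma$. These additions shift each bundle by at most $1/4$.

Write $\Pi$ for quantities of the form $(d/\sigma_{\min})^c$. All other means and constants are at most $\Pi/\sqrt T$ in absolute value. For $T$ as in the theorem, illegal actions therefore have gap at least $\gamma/2$, and legal actions have gap at most $\gamma/2$. Splitting each bundle's reward evenly among its items gives rewards in $[-1,1]$.

**Simulation.** Take a policy for the original game with Bayes regret $R\le\sqrt{C(\sigma)T}$. It plays at most $2R/\gamma$ illegal actions on average. Simulate it in the restricted game: whenever it requests an illegal action, play a legal one and feed it fresh fair signs.

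By the chain rule, the average KL divergence from the real transcript to the simulated one is at most $(2R/\gamma)\Pi/T\le\Pi/\sqrt T$. On each transcript, the simulated regret is at most the real regret, and at most $\Pi\sqrt T$. By Pinsker's inequality, the simulated Bayes regret is at most $R+\Pi T^{1/4}$.

For $c_H$ large enough, this forces $R\gtrsim\sqrt{C(\sigma)T}$. Some distribution in the support of the prior has regret at least $R$, and its bundles are independent. ∎

## 4 Comparisons

Table 1 evaluates (1) for single-item bundles with $\sigma_i=1$. In every row, `CUCB` guarantees $\tilde O(\sqrt{mdT})$, and the expression of Zhou et al. (2024a) is at most $\sqrt{dT}$ for independent items.

| Action set | $\sqrt{md}$ | Minimax regret divided by $\sqrt T$ |
|---|---|---|
| $m$ of $d\ge2m$ items | $\sqrt{md}$ | $\sqrt{md}$ |
| One of $m$ categories, then $m$ of its $m^2$ items | $m^2$ | $m^{7/4}=m^{1/4}\sqrt d$ |
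| One of $m$ categories, then $m/2$ of its $m$ groups, then 2 of the $m$ items in each | $m^2$ | $m^2$ |
| Regular tree, $2s\le b\le s^{3/2}$ | $m(b/s)^{H/2}$ | $m(b/s)^{1-2^{-H}}$ |
| Regular tree, $b\ge s^2\ge4$ | $\sqrt{md}$ | $(ms)^{1/4}\sqrt d$ |

Table 1: Gap-free rates at fixed depth, up to logarithmic factors. In a regular tree, every internal node selects $s$ of $b$ children, so $d=b^H$ and $m=s^H$.

The second row lies at the geometric mean of $\sqrt{dT}$ and $\sqrt{mdT}$. In the fourth row, the factor multiplying $m$ stays below $b/s$ at every depth. For $b=s^{3/2}$, the gain over $\sqrt{mdT}$ is $d^{1/6-O(1/H)}$.

The third action set is a subset of the second, with the same $d$ and $m$, and its regret is polynomially larger. So no complexity measure that is nondecreasing in the action set can characterize the minimax regret.

The design width of Wagenmaker et al. (2021) does not characterize it either. In the second row with all means equal, every design observes half the items of some category with frequency at most $2m/d$. That width is therefore at least of order $\sqrt{md}$.

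The idea of screening regions by their optimal value is due to Maiti et al. (2026), who use it for best-arm identification on a union of Euclidean balls. Meisami (2026) shows, by moment matching and a hybrid argument, that valuation on the hypercube is only logarithmically cheaper than identification. Both works count samples under scalar feedback. Here the saving comes from sampling only some of the children, and valuation must itself be paid for in regret. The number $K_v$ records that cost.

Our lower bound concerns the worst correlation compatible with given bundle variances, and particular covariance matrices may allow smaller regret. The upper bound covers all quotas, whereas the lower bound needs the conditions of Theorem 6. We do not obtain a characterization for arbitrary action sets.
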